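\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Pmaps}{\mathcal{P}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}
\newcommand{\proj}[1]{\lvert #1 \rangle\!\langle #1 \rvert}
\newcommand{\QBCE}{\mathrm{QBCE}}
\newcommand{\qis}{\succeq_{\mathrm{QIS}}}
\newcommand{\rs}{\succeq_{\mathrm{RS}}}
\newcommand{\inc}{\sqsupseteq_{\mathrm{inc}}}

\begin{document}
\title[An Exact Comparison Theorem for Quantum Information Structures]{An Exact Comparison Theorem for Quantum Information Structures in Games with Two or More Players}
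\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sezer (2026) shows that quantum individual sufficiency implies inclusion of quantum Bayes correlated equilibrium outcomes in every game, and leaves the general converse open. We show that the converse is false, and we find the exact criterion for all finite-dimensional structures with at least two players. Inclusion holds if and only if every decomposition of the first structure is matched, through positive trace-preserving maps on the players' marginals, by a decomposition of the second. With at least two players the ordering is therefore decidable, and the equilibrium sets distinguish full-rank structures with spanning local marginals up to local unitaries and one global transposition. With one player the criterion is not necessary. We solve that case when there are two states or the first structure is classical.
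\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Better informed players have more ways to disobey a mediator. Bergemann and Morris~\cite{BM} turn this observation into an equivalence: a classical information structure admits fewer Bayes correlated equilibrium outcomes than another, in every game, exactly when it is \emph{individually sufficient} for the other. Their theorem extends Blackwell's comparison of experiments~\cite{Blackwell} to several players.

Sezer~\cite{Sezer} poses the same problem for players who hold subsystems of a quantum state $\rho_\omega$ depending on the payoff state $\omega$. That paper introduces quantum Bayes correlated equilibrium (QBCE), the \emph{incentive ordering} $\inc$ given by inclusion of QBCE outcomes in every game, and a statistical relation $\qis$ called \emph{quantum individual sufficiency}. Its comparison theorem is the implication
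\[
Q\qis Q'\quad\Longrightarrow\quad Q\inc Q'.
\]
The converse is obtained there when both structures are classical up to local unitaries, or when one of them is trivial. Here we replace the implication by an equivalence, valid for every pair of finite-dimensional structures with at least two players.

\subsection{Why a new criterion is needed}

A classical distribution has a finest decomposition, into point masses. A transfer between classical structures need only be specified on those, and it then extends linearly. A mixed quantum state has many decompositions into pure states and no finest one. Quantum individual sufficiency asks that, in each payoff state, a single linear map transfer all of them. A mediator, however, uses one decomposition at a time, and obedience sees only the one-player marginals of its pieces. We show that this difference matters already when $Q$ consists of one qubit and $Q'$ is classical.

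\subsection{The criterion and what it yields}

A \emph{refinement} of $Q$ is a decomposition $\rho_\omega=\sum_s\xi_{\omega,s}$ into positive semidefinite operators. One may think of $s$ as a hidden detail of the state of nature. We call $Q$ \emph{refinement sufficient} for $Q'$ if every refinement of $Q$ has a counterpart for $Q'$ in which each player's marginal, given $(\omega,s)$, is the image of the original marginal under a positive trace-preserving map. The map is defined on the span of the marginals that can occur, and it depends on neither $\omega$ nor $s$.

With at least two players, refinement sufficiency is the incentive ordering. The substance is necessity. We build a game in which the mediator splits the label $s$ into secret shares, one for each player, and each player may bet on $(\omega,s)$. A share says nothing about $s$, so a player must rely on the quantum system when betting. The shares are authenticated, so misreporting one does not pay. The positive maps are then read off from the bets that the players decline.

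The game needs a second player to hold the other share, and the theorem is false with one player. Adding an opponent who has no information can therefore destroy a comparison between quantum structures. This cannot happen between classical ones.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work and lists the results. Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:main} proves the comparison theorem and reduces its criterion to a test of bounded size. Section~\ref{sec:classical} treats classical first structures and the single player. Section~\ref{sec:rigid} studies structures with equal equilibrium sets. Section~\ref{sec:examples} gives the counterexamples.

\section{Related work and contributions}\label{sec:related}

\subsection{Review of the related literature}

\paragraph{Comparison of information in games.} The closest work is~\cite{Sezer}, from which we take the model, the operator form of obedience and the question. The sufficiency half of our theorem is Sezer's transfer argument, applied to one decision rule at a time. The classical converse in~\cite{BM} uses games that elicit beliefs through scoring rules. We use that device only for a single player with a classical signal.

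\paragraph{Comparison of quantum experiments.} Shmaya~\cite{Shmaya} and Buscemi~\cite{Buscemi} characterize conversion by channels through decision problems with auxiliary systems. Buscemi also introduces statistical morphisms, which act only on the span of the states being compared. Our use of spanning families, and of maps defined on a subspace, follows this line. Matsumoto~\cite{MatsumotoExample} shows that being more valuable in all classical decision problems does not imply conversion by a positive trace-preserving map. Van Luijk and Wilming~\cite{vLW} describe interconvertibility of single-system experiments under such maps in terms of Jordan algebras. None of these works involves a mediator. Our two-state result uses Matsumoto's reverse tests~\cite{MatsumotoReverse}.

\paragraph{Secret sharing and cross-checking.} Checking one agent's report against another's correlated information goes back to Cr\'emer and McLean~\cite{CM}. Kr\"ahmer~\cite{Krahmer} lets the designer create the correlation by secret randomization. Our encoding is an elementary instance of the construction of Cramer, Dodis, Fehr, Padr\'o and Wichs~\cite{AMD}, who make secret sharing robust by means of algebraic manipulation detection codes.

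\subsection{Summary of contributions}

\begin{enumerate}[leftmargin=1.8em]
\item \textbf{The exact comparison theorem} (Theorem~\ref{thm:main}). With $n\ge2$ players, the incentive ordering equals refinement sufficiency. Common-interest games suffice to test it.
\item \textbf{A test of bounded size} (Theorem~\ref{thm:finite}). Only refinements with an explicitly bounded number of labels matter. For $n\ge2$ the incentive ordering is thus semialgebraic and decidable.
\item \textbf{The converse for quantum individual sufficiency} (Theorems~\ref{thm:classical}, \ref{thm:gap} and~\ref{thm:gapone}). For every $n\ge1$ it holds when $Q$ is classical and $Q'$ is arbitrary. For every $n\ge1$ it fails in general, even among full-rank structures.
\item \textbf{Rigidity} (Theorem~\ref{thm:rigid}). For $n\ge2$, two full-rank, locally rigid structures have the same equilibrium sets exactly when they differ by local unitaries and possibly a global transposition. Local rigidity holds, for example, when each player's marginals span the Hermitian operators.
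\item \textbf{One player and two states} (Theorem~\ref{thm:binary}). Here $Q\inc Q'$ exactly when every classical signal from which $Q$ can be prepared also allows $Q'$ to be prepared.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

The definitions in this section are those of~\cite{Sezer}. Fix players $N=\{1,\dots,n\}$ and a finite set $\Omega$ of states. A \emph{basic game} $G$ has finite action sets $A_i$, payoffs $u_i:A\times\Omega\to\R$ with $A=\prod_iA_i$, and a full-support prior $\psi$. It has \emph{common interests} if all $u_i$ are equal. Hilbert spaces are finite dimensional. We write $\Bop(\Hil)$ for the operators on $\Hil$, $\Herm(\Hil)$ for the Hermitian ones, and $Z\succeq Z'$ when $Z-Z'$ is positive semidefinite.

A \emph{quantum information structure} $Q$ is a family $(\rho_\omega)_{\omega\in\Omega}$ of density operators on $\Hil=\bigotimes_i\Hil_i$. Its local marginals are $\rho_{i,\omega}=\Tr_{-i}\rho_\omega$. We say that $Q$ has \emph{full rank} if every $\rho_\omega$ is invertible. Primed symbols refer to a second structure $Q'$ with the same $N$ and $\Omega$. A classical structure $S$, with finite signal sets $T_i$ and law $\pi(t\mid\omega)$, is represented by the structure $\iota(S)$ with $\rho_\omega=\sum_t\pi(t\mid\omega)\proj t$.

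A \emph{decision rule} consists of operators $\rho^a_\omega\succeq0$ with $\sum_{a\in A}\rho_\omega^a=\rho_\omega$. Its \emph{outcome} is $\nu(\omega,a)=\psi(\omega)\Tr\rho_\omega^a$, and its \emph{obedience operators} are
\begin{equation}\label{eq:X}
X_i^{a_i,b_i}=\sum_{\omega,a_{-i}}\psi(\omega)\,u_i(b_i,a_{-i},\omega)\,\Tr_{-i}\rho_\omega^{(a_i,a_{-i})}.
\end{equation}

\begin{definition}[QBCE and the incentive ordering]
A decision rule is \emph{obedient}, or a QBCE, if $X_i^{a_i,a_i}\succeq X_i^{a_i,b_i}$ for all $i,a_i,b_i$. The outcomes of obedient rules form the set $\QBCE(G,Q)$. Write $Q\inc Q'$ if $\QBCE(G,Q)\subseteq\QBCE(G,Q')$ for every $G$.
\end{definition}

By~\cite[Thm.~6.2]{Sezer}, these inequalities say that no player gains by measuring their subsystem after the recommendation and acting on the result.

\begin{definition}[Quantum individual sufficiency]\label{def:qis}
Write $Q\qis Q'$ if there are positive trace-preserving linear maps $\mathcal T_\omega:\Bop(\Hil)\to\Bop(\Hil')$ and $\Phi_i:\Bop(\Hil_i)\to\Bop(\Hil_i')$ such that $\mathcal T_\omega(\rho_\omega)=\rho'_\omega$ and
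\begin{equation}\label{eq:qis}
\Tr_{-i}\mathcal T_\omega(\xi)=\Phi_i(\Tr_{-i}\xi)
\end{equation}
for all $i$, all $\omega$ and all $\xi$ supported on $\supp\rho_\omega$.
\end{definition}

\begin{theorem}[{\cite[Thm.~9.4]{Sezer}}]\label{thm:sezer}
For every $n\ge1$, $Q\qis Q'$ implies $Q\inc Q'$.
\end{theorem}

\section{Refinement sufficiency and the comparison theorem}\label{sec:main}

The operators that can enter player $i$'s obedience constraints lie in
\[
W_i:=\operatorname{span}_\R\{\Tr_{-i}\xi:\ 0\preceq\xi\preceq\rho_\omega\text{ for some }\omega\}\subseteq\Herm(\Hil_i).
\]
If some $\rho_\omega$ is invertible, then $W_i=\Herm(\Hil_i)$. Let $\Pmaps_i$ be the set of real-linear maps $W_i\to\Herm(\Hil_i')$ that preserve the trace and send positive semidefinite elements of $W_i$ to positive semidefinite operators. This set is nonempty, closed and convex. It is bounded because $W_i$ has a basis of density operators, and these are sent to density operators. Hence $\Pmaps:=\prod_i\Pmaps_i$ is compact and convex.

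\begin{definition}[Refinement sufficiency]\label{def:rs}
A \emph{refinement} of $Q$ with finite label set $L$ is a family $\xi=(\xi_{\omega,s})_{\omega\in\Omega,s\in L}$ with $\xi_{\omega,s}\succeq0$ and $\sum_s\xi_{\omega,s}=\rho_\omega$. It is \emph{matched in $Q'$} if there are $\Phi=(\Phi_i)\in\Pmaps$ and a refinement $\xi'$ of $Q'$ with label set $L$ such that
\begin{equation}\label{eq:match}
\Tr_{-i}\xi'_{\omega,s}=\Phi_i(\Tr_{-i}\xi_{\omega,s})\qquad\text{for all }i,\omega,s.
\end{equation}
Write $Q\rs Q'$ if every refinement of $Q$ is matched in $Q'$.
\end{definition}

The maps are allowed to depend on the refinement. Summing \eqref{eq:match} over $s$ gives
\begin{equation}\label{eq:marg}
\Phi_i(\rho_{i,\omega})=\rho'_{i,\omega},
\end{equation}
so $\Phi_i$ is uniquely determined when the marginals $\rho_{i,\omega}$ span $W_i$. Also, $Q\qis Q'$ implies $Q\rs Q'$, by taking $\xi'_{\omega,s}=\mathcal T_\omega(\xi_{\omega,s})$.

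Call a refinement \emph{spanning} if, for each $i$, the operators $\Tr_{-i}\xi_{\omega,s}$ span $W_i$.

\begin{lemma}[Spanning refinements suffice]\label{lem:span}
If every spanning refinement of $Q$ is matched in $Q'$, then $Q\rs Q'$.
\end{lemma}

\begin{proof}
Choose $\eta_1,\dots,\eta_m$ with $0\preceq\eta_j\preceq\rho_{\omega_j}$ whose marginals span every $W_i$. Give label $j$ the piece $\eta_j/m$ in state $\omega_j$ and zero in the other states, and put the remainders on one further label. This is a spanning refinement $\zeta$.

Let $\xi$ be any refinement. For $0<\varepsilon<1$, the pieces of $(1-\varepsilon)\xi$ and $\varepsilon\zeta$, on disjoint label sets, form a spanning refinement. Choose a match. In each state, the pieces matched to $\varepsilon\zeta$ have total trace $\varepsilon$. By compactness, the maps and the remaining pieces converge along a sequence $\varepsilon\to0$. The limiting pieces sum to $\rho'_\omega$ and satisfy \eqref{eq:match} for $\xi$.
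\end{proof}

The second lemma supplies the authentication, in the manner of~\cite{AMD}.

\begin{lemma}[Shifts are detected]\label{lem:code}
Let $\Gamma=\mathbb Z_3^{L\times\{0,1\}}$, and let $E=\{e_{s,r}:s\in L,\ r\in\{0,1\}\}$ be its standard basis. For every nonzero $\delta\in\Gamma$ and every $s\in L$, at least one of $e_{s,0}+\delta$ and $e_{s,1}+\delta$ lies outside $E$.
\end{lemma}

\begin{proof}
Suppose they equal $e_x$ and $e_y$. Then $e_x-e_y=e_{s,0}-e_{s,1}$, whose coordinate $(s,0)$ is $1$. Since $1\notin\{0,-1\}$ in $\mathbb Z_3$, this forces $x=(s,0)$, and so $\delta=0$.
\end{proof}

\begin{theorem}[Exact comparison]\label{thm:main}
Let $n\ge2$, let $Q,Q'$ be quantum information structures, and fix a full-support prior $\psi$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $Q\rs Q'$.
\item $Q\inc Q'$.
\item $\QBCE(G,Q)\subseteq\QBCE(G,Q')$ for every common-interest game $G$ with prior $\psi$.
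\end{enumerate}
The implication (i)$\Rightarrow$(ii) also holds for $n=1$.
\end{theorem}

\begin{proof}
Assume (i). An obedient rule for $Q$ is a refinement with label set $A$, so it has a match, which is a decision rule for $Q'$. Taking traces in \eqref{eq:match} shows that the outcome is unchanged. By \eqref{eq:X}, the operators $X_i^{a_i,b_i}$ lie in $W_i$, and the new obedience operators are $\Phi_i(X_i^{a_i,b_i})$. Positivity of $\Phi_i$ preserves the obedience inequalities, which gives (ii). Clearly (ii) implies (iii).

Assume (iii). By Lemma~\ref{lem:span}, it is enough to match a spanning refinement $\xi$. Let $L$ be its label set, and take $\Gamma$ and $E$ from Lemma~\ref{lem:code}.

\emph{Step 1: the game.} For $c\in\R^{\Omega\times L}$ put
\[
B_i(c):=\sum_{\omega,s}\psi(\omega)\,c(\omega,s)\,\Tr_{-i}\xi_{\omega,s},\qquad
C_i:=\{c:\ \|c\|_\infty\le1,\ B_i(c)\preceq0\}.
\]
The elements of $C_i$ are bets on $(\omega,s)$ that no measurement of $\Hil_i$ makes profitable. Choose finite sets $D_i\subseteq C_i$ containing $0$. Player $i$'s action is a share and a bet, $a_i=(g_i,c_i)\in\Gamma\times D_i$. Define
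\[
v_c(g,\omega):=\begin{cases}c(\omega,s)&\text{if }g\in\{e_{s,0},e_{s,1}\},\\-1&\text{if }g\notin E,\end{cases}
\]
and give every player the payoff $u(a,\omega):=v_{c_1+\dots+c_n}(g_1+\dots+g_n,\omega)$.

\emph{Step 2: an obedient rule for $Q$.} Let $A(s)$ be the set of profiles in which all bets are zero and $\sum_jg_j\in\{e_{s,0},e_{s,1}\}$. These sets are disjoint, and each has $2|\Gamma|^{n-1}$ elements. Define a decision rule by
\[
\rho_\omega^a:=\frac{\xi_{\omega,s}}{2|\Gamma|^{n-1}}\quad\text{for }a\in A(s),
\]
with $\rho_\omega^a:=0$ for all other profiles. Recommendations with a nonzero bet have zero obedience operators. Since $n\ge2$, for each $g_i$ and each element of $E$ there are exactly $|\Gamma|^{n-2}$ choices of $g_{-i}$ for which the shares sum to that element. Therefore
\[
X_i^{(g_i,0),(g_i+\delta,c)}=\frac1{2|\Gamma|}\sum_{\omega,s}\psi(\omega)
\big[v_c(e_{s,0}+\delta,\omega)+v_c(e_{s,1}+\delta,\omega)\big]\Tr_{-i}\xi_{\omega,s}.
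\]
For $\delta=0$ this is $B_i(c)/|\Gamma|\preceq0$, and it vanishes for the obedient choice $c=0$. For $\delta\ne0$, Lemma~\ref{lem:code} shows that one term in each bracket is $-1$. The other is at most $1$, so the operator is again negative semidefinite. The rule is obedient.

\emph{Step 3: a refinement of $Q'$.} By (iii), an obedient rule $(\rho'^{\,a}_\omega)$ for $Q'$ has the same outcome. Its pieces outside $\bigcup_sA(s)$ have trace zero and so vanish. Hence
\[
\xi'_{\omega,s}:=\sum_{a\in A(s)}\rho'^{\,a}_\omega
\]
is a refinement of $Q'$ with $\Tr\xi'_{\omega,s}=\Tr\xi_{\omega,s}$. Define $B_i'$ from $\xi'$ as $B_i$ was defined from $\xi$. Every recommended profile pays zero, so $X_i'^{\,(g_i,0),(g_i,0)}=0$. Summing over $g_i$ the obedience constraints against adding the bet $c$ gives
\begin{equation}\label{eq:bets}
B_i'(c)=\sum_{g_i\in\Gamma}X_i'^{\,(g_i,0),(g_i,c)}\preceq0\qquad\text{for all }i\text{ and }c\in D_i.
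\end{equation}

\emph{Step 4: the local maps.} The refinements of $Q'$ with label set $L$ and the same traces as $\xi$ form a compact set. For each $i$ and $c\in C_i$, the condition $B'_i(c)\preceq0$ defines a closed subset. The sets $D_i$ were arbitrary, so by \eqref{eq:bets} any finitely many of these subsets intersect. Some $\xi'$ therefore lies in all of them. For this $\xi'$, rescaling $c$ gives
\begin{equation}\label{eq:cone}
B_i(c)\preceq0\ \Longrightarrow\ B_i'(c)\preceq0\qquad\text{for all }i\text{ and }c\in\R^{\Omega\times L}.
\end{equation}
Applying \eqref{eq:cone} to $\pm c$ shows that $\ker B_i\subseteq\ker B_i'$. Since $\xi$ is spanning and $\psi$ has full support, $B_i$ maps onto $W_i$. Thus $B_i'=\Phi_i\circ B_i$ for a unique linear map $\Phi_i$ on $W_i$. This map is positive by \eqref{eq:cone}, and trace preserving because $\Tr B_i'(c)=\Tr B_i(c)$. Taking $c$ to be the indicator of $(\omega,s)$ gives \eqref{eq:match}.
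\end{proof}

The other players' information was not used in testing player $i$; they served only to hold shares. This has a consequence for single-system experiments. Let $Q^+$ denote $Q$ with one added player whose Hilbert space is $\C$.

\begin{corollary}[An uninformed opponent detects positive maps]\label{cor:dummy}
For every $n\ge1$, $Q^+\inc Q'^{\,+}$ if and only if $Q\rs Q'$. If $n=1$ and some $\rho_\omega$ is invertible, this holds exactly when a positive trace-preserving map $\Phi:\Bop(\Hil)\to\Bop(\Hil')$ satisfies $\Phi(\rho_\omega)=\rho'_\omega$ for all $\omega$.
\end{corollary}

\begin{proof}
For the added player, \eqref{eq:match} says that $\Tr\xi'_{\omega,s}=\Tr\xi_{\omega,s}$, which already follows from the condition for player $1$. Theorem~\ref{thm:main} gives the first claim. In the second, $W_1=\Herm(\Hil)$. A match supplies $\Phi$ by \eqref{eq:marg} and complex-linear extension. Conversely, $\Phi$ supplies the match $\xi'_{\omega,s}=\Phi(\xi_{\omega,s})$.
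\end{proof}

\begin{corollary}[Pure structures]\label{cor:pure}
Let $n\ge2$ and let every $\rho_\omega$ have rank one. Then $Q\inc Q'$ if and only if, for all $i$ and $c\in\R^\Omega$,
\[
\sum_\omega c_\omega\rho_{i,\omega}\succeq0\ \Longrightarrow\ \sum_\omega c_\omega\rho'_{i,\omega}\succeq0 .
\]
\end{corollary}

\begin{proof}
Every refinement has the form $\xi_{\omega,s}=p(s\mid\omega)\rho_\omega$, and the $\rho_{i,\omega}$ span $W_i$. As in Step~4, the displayed condition says that some $\Phi\in\Pmaps$ satisfies \eqref{eq:marg}. This is necessary for a match. It is also sufficient, with $\xi'_{\omega,s}=p(s\mid\omega)\rho'_\omega$.
\end{proof}

\subsection{A test of bounded size}

The incentive ordering quantifies over games of every size, and Definition~\ref{def:rs} over refinements of every size. The second quantifier can be bounded. The use of Helly's theorem below follows Bohnenblust, Karlin and Shapley~\cite{BKS}.

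\begin{theorem}[Boundedly many labels suffice]\label{thm:finite}
Put $d=\dim\Hil$ and $k=\sum_i(\dim\Hil_i)^2(\dim\Hil_i')^2$. Then $Q\rs Q'$ if and only if every refinement of $Q$ with $(k+1)d^2$ labels is matched in $Q'$.

Consequently, for $n\ge2$ and fixed $\Omega$ and dimensions, the pairs with $Q\inc Q'$ form a semialgebraic set. For $n\ge2$ the relation $\inc$ is decidable on structures with algebraic matrix entries.
\end{theorem}

\begin{proof}
Whether a refinement is matched is unaffected by adding or deleting zero pieces, or by relabelling the pieces separately in each state. Let $\xi$ be unmatched, and index only its nonzero pieces. We construct an unmatched refinement with at most $(k+1)d^2$ pieces in each state.

\emph{Step 1: separation.} For $\Phi\in\Pmaps$, let $K_{\omega,s}(\Phi)$ be the set of positive semidefinite operators on $\Hil'$ whose marginals are $\Phi_i(\Tr_{-i}\xi_{\omega,s})$. It contains a multiple of the tensor product of these marginals, so it is nonempty. Its graph over $\Pmaps$ is compact and convex. Hence the tuples $(\sum_s\eta_{\omega,s})_\omega$, where all $\eta_{\omega,s}\in K_{\omega,s}(\Phi)$ for a common $\Phi$, form a compact convex set. This set does not contain $(\rho'_\omega)_\omega$. For nonnegative weights $w=(w_{\omega,s})$ define
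\[
f_w(\Phi):=\sum_\omega\Tr[Y_\omega\rho'_\omega]-\sum_{\omega,s}w_{\omega,s}\max_{\eta\in K_{\omega,s}(\Phi)}\Tr[Y_\omega\eta].
\]
By strict separation we can choose the Hermitian operators $Y_\omega$ so that $f_{\mathbf 1}>0$ on $\Pmaps$, where $\mathbf 1$ has all weights equal to one. The function $f_w(\Phi)$ is affine in $w$, and convex and lower semicontinuous in $\Phi$.

\emph{Step 2: reducing the support.} The weights $w\ge0$ with $\sum_sw_{\omega,s}\xi_{\omega,s}=\rho_\omega$ for all $\omega$ form a bounded polyhedron containing $\mathbf 1$. At a vertex, the pieces of positive weight in each state are linearly independent, so there are at most $d^2$ of them. Since $\mathbf 1$ is a convex combination of vertices, the convex sets $\{\Phi\in\Pmaps:f_w(\Phi)\le0\}$, with $w$ a vertex, have empty intersection. They lie in a space of dimension at most $k$. By Helly's theorem there are vertices $w^0,\dots,w^k$, not necessarily distinct, whose sets already have empty intersection.

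The set of $z\in\R^{k+1}$ that dominate $(f_{w^j}(\Phi))_j$ coordinatewise for some $\Phi\in\Pmaps$ is closed, convex and upward closed, and it misses the origin. Separating it strictly from the origin gives a probability vector $\lambda$ with $\sum_j\lambda_jf_{w^j}>0$ on $\Pmaps$. Put $\bar w=\sum_j\lambda_jw^j$. The refinement $(\bar w_{\omega,s}\xi_{\omega,s})$ has at most $(k+1)d^2$ nonzero pieces in each state. It is unmatched, because a match with maps $\Phi$ would give $f_{\bar w}(\Phi)\le0$.

\emph{Step 3: quantifier elimination.} The space $W_i$ consists of the operators $\sum_\omega\Tr_{-i}[\rho_\omega Z_\omega\rho_\omega]$ with $Z_\omega$ Hermitian. Every linear map on $W_i$ is the restriction of a linear map on $\Herm(\Hil_i)$. With the number of labels fixed, Definition~\ref{def:rs} is therefore a first-order formula over the real field in the entries of $Q$ and $Q'$. Such formulas admit effective quantifier elimination~\cite{Tarski}, and Theorem~\ref{thm:main} gives the remaining claims.
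\end{proof}

\section{Classical first structures, and the single player}\label{sec:classical}

When $Q$ is classical, one refinement is enough and the converse of Theorem~\ref{thm:sezer} holds. The next result extends the converses in~\cite[Thms.~9.10 and~9.11]{Sezer}: the first structure may be any classical one, and the second is unrestricted.

\begin{theorem}[Completeness for a classical first structure]\label{thm:classical}
Let $n\ge1$, let $S$ be classical, and let $Q'$ be any quantum information structure. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\iota(S)\inc Q'$.
\item There are density operators $\sigma_{t,\omega}$ on $\Hil'$ and $\tau_{i,t_i}$ on $\Hil_i'$ such that
\[
\rho'_\omega=\sum_t\pi(t\mid\omega)\,\sigma_{t,\omega},\qquad \Tr_{-i}\sigma_{t,\omega}=\tau_{i,t_i}\quad\text{for all }i,t,\omega.
\]
\item $\iota(S)\qis Q'$.
\end{enumerate}
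\end{theorem}

\begin{proof}
Given (ii), the channels
\[
\mathcal T_\omega(Z)=\sum_t\bra tZ\ket t\,\sigma_{t,\omega},\qquad \Phi_i(Z)=\sum_{t_i}\bra{t_i}Z\ket{t_i}\,\tau_{i,t_i}
\]
witness (iii), and (iii) implies (i) by Theorem~\ref{thm:sezer}. Assume (i). Signals $t_i$ that occur in no state may be assigned any $\tau_{i,t_i}$. Where $\pi(t\mid\omega)=0$ we take $\sigma_{t,\omega}=\bigotimes_i\tau_{i,t_i}$. It remains to define the other operators.

\emph{Several players.} By Theorem~\ref{thm:main}, the refinement $\xi_{\omega,t}=\pi(t\mid\omega)\proj t$ has a match $(\Phi,\xi')$. Take $\tau_{i,t_i}=\Phi_i(\proj{t_i})$ and $\sigma_{t,\omega}=\xi'_{\omega,t}/\pi(t\mid\omega)$.

\emph{One player.} Use the uniform prior. Let $p_t$ be the posterior at signal $t$, and let $P$ be the set of these posteriors. Choose $\varepsilon>0$ with $\varepsilon\le\|p-q\|_2^2$ for distinct $p,q\in P$. The actions are the pairs $(q,c)$ with $q\in P$, where $c=0$ or $c(\omega)=\pm\varepsilon(\mathbf 1[\omega=\theta]-q(\theta))$ for some $\theta\in\Omega$. The payoff is a quadratic score plus the bet, namely $2q(\omega)-\|q\|_2^2+c(\omega)$. At belief $p\in P$ its expectation is
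\[
\|p\|_2^2-\|p-q\|_2^2+\sum_\omega p(\omega)c(\omega).
\]
The last sum is at most $\varepsilon$, and is zero if $q=p$. So $(p,0)$ is optimal, and the diagonal rule recommending $(p_t,0)$ at signal $t$ is obedient.

Take an obedient rule for $Q'$ with the same outcome, and let $\eta^p_\omega$ be its piece for the action $(p,0)$. Obedience against the bets of both signs gives $\eta^p_\theta=p(\theta)\sum_\omega\eta^p_\omega$. The operators $\eta^p_\theta$, $\theta\in\Omega$, are thus multiples of one density operator $\tau^p$. Their traces are $\sum_{t:p_t=p}\pi(t\mid\theta)$. Hence $\rho'_\theta=\sum_t\pi(t\mid\theta)\tau^{p_t}$, which is (ii).
\end{proof}

Condition (ii) is a single semidefinite feasibility problem. For $n=1$ it reads $\rho'_\omega=\sum_t\pi(t\mid\omega)\tau_t$, and we then say that $S$ \emph{prepares} $Q'$. With two states this is a reverse test in the sense of Matsumoto~\cite{MatsumotoReverse}, whose spectral construction appears in the next proof.

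\begin{theorem}[One player and two states]\label{thm:binary}
Let $n=1$ and $\Omega=\{0,1\}$. Then $Q\inc Q'$ if and only if every classical structure that prepares $Q$ also prepares $Q'$.
\end{theorem}

\begin{proof}
($\Rightarrow$) If $S$ prepares $Q$, then $\iota(S)\inc Q\inc Q'$ by Theorem~\ref{thm:classical}. The same theorem shows that $S$ prepares $Q'$.

($\Leftarrow$) Let $(\rho^a_\omega)$ be an obedient rule for $(G,Q)$ with outcome $\nu$. For each $a$ with $Z_a:=\rho_0^a+\rho_1^a\ne0$, take the spectral decomposition
\[
Z_a^{-1/2}\rho_1^aZ_a^{-1/2}=\sum_j\lambda_{a,j}P_{a,j}
\]
on $\supp Z_a$, including the eigenvalue zero if it occurs. Then $0\le\lambda_{a,j}\le1$. With $R_{a,j}:=Z_a^{1/2}P_{a,j}Z_a^{1/2}$ we have $\rho_1^a=\sum_j\lambda_{a,j}R_{a,j}$ and $\rho_0^a=\sum_j(1-\lambda_{a,j})R_{a,j}$. So $Q$ is prepared by the structure $S$ with signals $(a,j)$ and
\[
\pi(a,j\mid1)=\lambda_{a,j}\Tr R_{a,j},\qquad\pi(a,j\mid0)=(1-\lambda_{a,j})\Tr R_{a,j}.
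\]
Obedience says that $c_0\rho_0^a+c_1\rho_1^a\succeq0$ for $c_\omega=\psi(\omega)[u(a,\omega)-u(b,\omega)]$ and every $b$. Conjugating by $Z_a^{-1/2}$ gives $c_0(1-\lambda_{a,j})+c_1\lambda_{a,j}\ge0$ for each $j$. Recommending $a$ at signal $(a,j)$ is therefore obedient for $\iota(S)$, and it has outcome $\nu$. By hypothesis $S$ prepares $Q'$, so $\nu\in\QBCE(G,Q')$ by Theorem~\ref{thm:classical}.
\end{proof}

\section{Rigidity of the equilibrium sets}\label{sec:rigid}

Local unitaries and transposition in a product basis leave all equilibrium sets unchanged~\cite[Thm.~9.1 and Prop.~9.6]{Sezer}. Theorem~\ref{thm:main} allows a converse. Call $Q$ \emph{locally rigid} if, for each $i$, the identity is the only positive trace-preserving map on $\Bop(\Hil_i)$ that fixes every $\rho_{i,\omega}$. This holds when each player's marginals span $\Herm(\Hil_i)$, and hence generically when $|\Omega|\ge\max_i(\dim\Hil_i)^2$.

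We use Kadison's theorem~\cite{Kadison}: every affine bijection of the density operators on $\C^d$ has the form $Z\mapsto UZU^\dagger$ or $Z\mapsto UZ^{\mathsf T}U^\dagger$ with $U$ unitary.

\begin{theorem}[Equilibrium sets determine the structure]\label{thm:rigid}
Let $n\ge2$, and let $Q$ and $Q'$ both have full rank and be locally rigid. Then $\QBCE(G,Q)=\QBCE(G,Q')$ for every $G$ if and only if there is a unitary $U=\bigotimes_iU_i$, with $U_i:\Hil_i\to\Hil_i'$, such that
\[
\rho'_\omega=U\rho_\omega U^\dagger\ \text{ for all }\omega,\qquad\text{or}\qquad\rho'_\omega=U\rho_\omega^{\mathsf T}U^\dagger\ \text{ for all }\omega.
\]
\end{theorem}

\begin{proof}
Either transformation, applied to the pieces of a refinement, gives a match, and so does its inverse. This proves sufficiency. Conversely, suppose the equilibrium sets agree. By Theorem~\ref{thm:main}, $Q\rs Q'$ and $Q'\rs Q$. By full rank, all the local maps are defined on the whole Hermitian space.

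\emph{Step 1: the local maps.} Let $\Phi$ come from a match of any refinement of $Q$, and $\Psi$ from a match of any refinement of $Q'$. By \eqref{eq:marg} and local rigidity, $\Psi_i\Phi_i$ and $\Phi_i\Psi_i$ are identity maps. The two matches were chosen independently, so the same $\Phi$ serves every refinement of $Q$, and its inverse serves every refinement of $Q'$. In particular $\dim\Hil_i=\dim\Hil_i'$, and Kadison's theorem applies to $\Phi_i$. After conjugating $Q'$ by local unitaries, we may assume that $\Hil_i'=\Hil_i$ and that $\Phi_i$ is transposition for $i$ in some set $J$ and the identity otherwise. Let $\Theta=\bigotimes_i\Phi_i$ be the resulting partial transposition.

\emph{Step 2: separable parts.} Fix $\omega$ and write $\rho=\rho_\omega$, $\rho'=\rho'_\omega$. A \emph{product projection} is a tensor product of rank-one projections. An operator is \emph{separable} if it is a nonnegative combination of product projections. We claim that
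\begin{equation}\label{eq:sep}
\sigma\preceq\rho\iff\Theta(\sigma)\preceq\rho'\qquad\text{for separable }\sigma.
\end{equation}
Suppose $\sigma=\sum_jt_jP_j\preceq\rho$, with product projections $P_j$. Take a refinement whose pieces in state $\omega$ are the $t_jP_j$ and $\rho-\sigma$. A positive semidefinite operator with rank-one marginals is supported on the tensor product of their supports. The piece matched to $t_jP_j$ must therefore be $t_j\Theta(P_j)$, and so $\Theta(\sigma)\preceq\rho'$. The reverse implication follows in the same way from $Q'\rs Q$.

\emph{Step 3: spectra.} For Hermitian $X$ put
\[
F(X)=\rho^{-1/2}X\rho^{-1/2},\qquad F'(X)=\rho'^{\,-1/2}\,\Theta(X)\,\rho'^{\,-1/2}.
\]
For separable $\sigma$, both $F(\sigma)$ and $F'(\sigma)$ are positive semidefinite. Applying \eqref{eq:sep} to multiples of $\sigma$ shows that they have the same largest eigenvalue. We prove by induction on $m\ge1$ that
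\begin{equation}\label{eq:power}
\Tr[F(X)^m]=\Tr[F'(X)^m]\qquad\text{for all Hermitian }X.
\end{equation}
Assume \eqref{eq:power} for all positive exponents below $m$. Let $\sigma=\sum_{j=1}^mt_jP_j$, with $t_j\ge0$ and product projections $P_j$. Both $F(\sigma)$ and $F'(\sigma)$ have rank at most $m$. List the nonzero eigenvalues of each, padded with zeros to length $m$, and delete one copy of the common largest eigenvalue. The remaining lists have $m-1$ entries, and their first $m-1$ power sums agree. By Newton's identities they agree up to order. Thus \eqref{eq:power} holds at $\sigma$.

Comparing coefficients of $t_1\cdots t_m$ shows that the symmetric $m$-linear forms associated with the two sides of \eqref{eq:power} agree at $(P_1,\dots,P_m)$. Product projections span $\Herm(\Hil)$, so the forms are equal. This completes the induction.

\emph{Step 4: conclusion.} By \eqref{eq:power}, $F(X)$ and $F'(X)$ always have the same spectrum. Hence $X\succeq0$ implies $\Theta(X)\succeq0$. If $J$ and $N\setminus J$ each contained a player of dimension at least two, a maximally entangled pair of qubits shared by those players would contradict this. So $\Theta$ is the identity or the full transposition. The case $m=1$ of \eqref{eq:power} now gives $\rho^{-1}=\Theta(\rho'^{\,-1})=\Theta(\rho')^{-1}$, that is, $\rho'=\Theta(\rho)$. Since $\Theta$ does not depend on $\omega$, the theorem follows.
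\end{proof}

Within this class, then, the equilibrium sets determine the joint states up to the stated symmetries, entanglement included, although each obedience constraint involves only one subsystem.

\section{Separating the orders: two worked examples}\label{sec:examples}

\subsection{Several players}

The first example matches every refinement by a nonlinear formula, and then shows that no linear transfer exists.

\begin{theorem}[Quantum individual sufficiency is not necessary]\label{thm:gap}
For every $n\ge2$ there are full-rank structures $Q,Q'$ on four states such that $Q\inc Q'$ holds and $Q\qis Q'$ fails. The structure $Q$ consists of a single qubit, and $Q'$ is classical.
\end{theorem}

\begin{proof}
\emph{Step 1: the structures.} Let $\Omega=\{0,1,2,3\}$, and write $\rho(r)$ for the qubit state with Bloch vector $r$. Let $r_0=0$, and let $r_1,r_2,r_3$ be orthogonal vectors of length $\frac12$. In $Q$, player $1$ holds $\rho_\omega=\rho(r_\omega)$, and all other Hilbert spaces are $\C$.

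Choose unit vectors $v_1,\dots,v_4\in\R^3$ with pairwise inner products $-\frac13$, so that $\sum_xv_x=0$. Put $p_x(r)=\frac14(1+v_x\cdot r)$. These four affine functions are linearly independent. They define the measurement channel $M(\rho(r))=\sum_xp_x(r)\proj x$.

In $Q'$, player $1$ observes $x\in\{1,2,3,4\}$, player $2$ observes $y\in\{-1,1\}$, and the others observe nothing. With $z=\frac1{12}(1,-1,0,0)$, the law is
\[
\pi'(x,y\mid0)=\tfrac12\big(\tfrac14+yz_x\big),\qquad\pi'(x,y\mid\omega)=\tfrac12p_x(r_\omega)\quad(\omega\ne0).
\]
Both structures have full rank.

\emph{Step 2: every refinement is matched.} Take $\Phi_1=M$, $\Phi_2(1)=\frac12I$, and the identity for the other players. In a state $\omega\ne0$, match $\xi_{\omega,s}$ to $M(\xi_{\omega,s})\otimes\frac12I$.

In state $0$, write $\xi_{0,s}=w_s\rho(b_s)$, where $\sum_sw_s=1$ and $\sum_sw_sb_s=0$. Put $p^s=p(b_s)\in\R^4$ and
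\[
\Sigma:=\sum_sw_s\big(\operatorname{diag}(p^s)-p^s(p^s)^{\mathsf T}\big)=\tfrac14I-\sum_sw_s\,p^s(p^s)^{\mathsf T}.
\]
This symmetric matrix annihilates constant vectors, so it preserves $V=\{h:\sum_xh_x=0\}$. For $h\in V$ we have $\|\sum_xh_xv_x\|_2^2=\frac43\|h\|_2^2$. Hence $(p^s\cdot h)^2\le\frac1{12}\|h\|_2^2$, and $h^{\mathsf T}\Sigma h\ge\frac16\|h\|_2^2$. There is therefore $h\in V$ with
\[
\Sigma h=z,\qquad\|h\|_2\le6\|z\|_2=1/\sqrt2.
\]
Any two coordinates of $h$ differ by at most $1$, so $|h_x-p^s\cdot h|\le1$. Let $\xi'_{0,s}$ be diagonal, with the nonnegative entries
\[
\xi'_{0,s}(x,y)=\tfrac12w_sp_x^s\big(1+y(h_x-p^s\cdot h)\big).
\]
Summing over $y$ gives $w_sp_x^s$, and summing over $x$ gives $\frac12w_s$, as \eqref{eq:match} requires. Summing over $s$ gives $\frac12(\frac14+y(\Sigma h)_x)=\pi'(x,y\mid0)$. Thus $Q\rs Q'$, and $Q\inc Q'$ by Theorem~\ref{thm:main}.

\emph{Step 3: no linear transfer exists.} Suppose $(\mathcal T_\omega,\Phi_i)$ witnesses $Q\qis Q'$. The four states $\rho_\omega$ span $\Herm(\C^2)$, so \eqref{eq:qis} at $\xi=\rho_\omega$ forces $\Phi_1=M$ and $\Phi_2(1)=\frac12I$. Let $q_x(r)$ be the diagonal entry of $\mathcal T_0(\rho(r))$ at $(x,1)$. Since $\rho_0$ is invertible, \eqref{eq:qis} applies to every $\rho(r)$. Together with positivity it gives
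\[
0\le q_x(r)\le p_x(r),\qquad\sum_xq_x(r)=\tfrac12\qquad(\|r\|_2\le1).
\]
The affine function $q_x$ is nonnegative on the unit ball and vanishes at $-v_x$, so $q_x=\alpha_xp_x$ for a constant $\alpha_x$. Now $\sum_x\alpha_xp_x=\frac12\sum_xp_x$, and linear independence gives $\alpha_x=\frac12$. Hence $q_1(0)=\frac18$. But $\mathcal T_0(\rho_0)=\rho'_0$ requires $q_1(0)=\pi'(1,1\mid0)=\frac16$, a contradiction.
\end{proof}

\subsection{One player}

The second example shows that the hypothesis $n\ge2$ cannot be removed from Theorem~\ref{thm:main}.

\begin{theorem}[The second player is needed]\label{thm:gapone}
For $n=1$ there are full-rank qubit structures $Q,Q'$ on two states such that $Q\inc Q'$ holds, while $Q\qis Q'$, $Q\rs Q'$ and $Q^+\inc Q'^{\,+}$ all fail.
\end{theorem}

\begin{proof}
Let $\eta=\frac1{80}$ and $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Put
\[
\rho_0=(1-\eta)\proj0+\eta\proj1,\qquad\rho_1=(1-\eta)\proj++\eta\proj-,
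\]
and let $\rho'_0=\operatorname{diag}(\frac9{10},\frac1{10})$ and $\rho_1'=\operatorname{diag}(\frac1{10},\frac9{10})$.

Suppose $S$ prepares $Q$ through states $\tau_t$. The operator $Z=\sum_t\min_\omega\pi(t\mid\omega)\,\tau_t$ satisfies $0\preceq Z\preceq\rho_0$ and $Z\preceq\rho_1$. Since $\proj1+\proj-\succeq(1-1/\sqrt2)I\succeq\frac14I$,
\[
\Tr Z\le4\big(\bra1\rho_0\ket1+\bra-\rho_1\ket-\big)=8\eta=\tfrac1{10}.
\]
The maximum-likelihood guess of $\omega$ from $t$ has error probabilities $\alpha$ in state $0$ and $\beta$ in state $1$, with $\alpha+\beta=\Tr Z\le\frac1{10}$. Put $\lambda=\frac45/(1-\alpha-\beta)<1$. Report this guess with probability $\lambda$, report $1$ with probability $\frac1{10}-\lambda\alpha$, and report $0$ with probability $\frac1{10}-\lambda\beta$. These probabilities are nonnegative and sum to one, and the report is wrong with probability exactly $\frac1{10}$ in each state. So $S$ prepares $Q'$, and Theorem~\ref{thm:binary} gives $Q\inc Q'$.

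Positive trace-preserving maps do not increase the trace norm of Hermitian operators, whereas
\[
\|\rho_0-\rho_1\|_1=(1-2\eta)\sqrt2<\tfrac85=\|\rho'_0-\rho_1'\|_1.
\]
No such map carries $Q$ to $Q'$. This rules out $Q\qis Q'$, and Corollary~\ref{cor:dummy} rules out the other two relations.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

With at least two players, the Bergemann--Morris equivalence holds for all finite-dimensional quantum structures once sufficiency is required one refinement at a time. Equilibrium behaviour forces linear positive maps on each player's marginals. It does not force a linear transfer of the joint state, and for that reason quantum individual sufficiency is strictly stronger than the incentive ordering.

Two questions remain open here. For a single player with three or more states and a nonclassical first structure, we have shown only that refinement sufficiency implies the incentive ordering. We also have not determined whether the maps in Definition~\ref{def:rs} can always be chosen independently of the refinement. By \eqref{eq:marg}, they can whenever each player's marginals span $W_i$.

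\end{document}
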